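# Multiple Kernel-Based Online Federated Calibration

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online federated learning (OFL), $K$ nodes with arbitrary data streams predict with one common model for $T$ rounds. Known methods with a dictionary of $P$ kernels optimize a single loss and compete with a single kernel. We ask for a global model that is calibrated against every function of every kernel, and we determine its cost in bits. When each node sends $B$ bits per round to an averaging server, the minimax multicalibration error per node is
$$\tilde\Theta\big(\min\{T,\;T^{2/3}+(PT/B)^{1/3}\}\big).$$
The same protocol has per-node regret $\tilde O(\sqrt{|I|+P/B})$ on every time interval $I$ against the best combination of the kernels. This holds for the squared loss and all convex Lipschitz binary classification losses at once, and the rate is optimal even for one known loss. Thus one bit per round gives the centralized rates, up to logarithms, for as many as $T$ infinite-dimensional kernels.

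## I. Introduction

Federated learning trains a shared model while the data stay at the edge nodes. For streaming data, online multiple kernel learning is attractive because the kernel need not be chosen in advance. Its obstacle is communication, since a direct implementation exchanges $P$ models per round.

Chae and Hong [1] asked whether centralized accuracy can be reached with messages whose size does not grow with $P$. Their MK-OFL exchanges one model with $D$ random features per round, and variants followed in [2], [3]. The strongest guarantee we know for heterogeneous data is due to Li et al. [4] (see Remark 2 for the bound claimed in [1]). With $O(D)$ numbers per node per round, their regret against the best single kernel is
$$\tilde O\big(K\sqrt T+\sqrt{KPT}+KT/\sqrt D\big).\tag{1}$$
This reaches $K\sqrt T$ only with about $T$ numbers per round and $P=\tilde O(K)$.

Related problems show similar costs. The distributed experts protocols of [5], [6] spend order $P$ bits per round for $\sqrt T$ regret. Matching lower bounds are known for memory-limited nodes [5] and for one example per machine [7].

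Centralized forecasting offers guarantees much stronger than regret. A *multicalibrated* model [8] is unbiased on each of many subpopulations, conditionally on its own forecast. Such a model serves many losses at once [9]. The optimal online rate is $\tilde\Theta(T^{2/3})$ for multicalibration [10], [11], and $\tilde O(\sqrt T)$ simultaneous regret is attainable [12], [13]. These guarantees suit OFL, where one model is shipped to many different users. We are not aware of earlier work on their cost in bits.

Our contributions are as follows.

- We propose multiple kernel-based online federated calibration (MK-OFC). It works at any bit rate, uses only averaging at the server, and has no random-feature approximation error.
- We show that it attains the centralized multicalibration rate whenever $P\le BT$. Without knowing the loss, it also has regret $\tilde O(K\sqrt{T+P/B})$ against kernel combinations, which form a larger benchmark than that of (1).
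- We prove matching lower bounds with no restriction on memory, computation or the form of the global model. Hence $P\approx BT$ is the largest dictionary size that is free in the worst case.

The main idea is to calibrate against the *average* kernel. This leaves few individual kernels with a large bias, so a small sketch can find them. They are then placed in a pool of half the size, and the argument repeats.

## II. Preliminaries

Let $[N]=\{1,\dots,N\}$. The indices $t,k,p$ refer to time, node and kernel. The notation $\tilde O$ hides powers of $\log(2KPT/\delta)$, where $\delta$ is the failure probability.

### A. Kernel dictionaries

The dictionary consists of kernels $\kappa_1,\dots,\kappa_P$ on a set $\mathcal X$, and we add $\kappa_0\equiv1$. Kernel $\kappa_p$ has a reproducing kernel Hilbert space $\mathcal H_p$ with norm $\|\cdot\|_p$. A *random feature* of $\kappa_p$ is a random function $\phi$ with
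$$|\phi|\le\sqrt2,\qquad \mathbb E[\phi(x)\phi(x')]=\kappa_p(x,x').\tag{2}$$
For a normalized shift-invariant kernel, take $\phi(x)=\cos\omega^{\mathsf T}x+\sin\omega^{\mathsf T}x$ with $\omega$ drawn from the spectral measure [14]. For a subpopulation, take $\phi$ to be its indicator.

On $\mathcal H_1+\dots+\mathcal H_P$ we use the norm
$$\|f\|_*=\inf\Big\{\sum_p\|f_p\|_p:\ f=\sum_pf_p\Big\}.$$
Its unit ball contains the unit ball of every convex combination of the kernels.

### B. Problem Formulation

In round $t$, node $k$ receives $x_{k,t}$, forecasts $\hat y_{k,t}=\hat f_t(x_{k,t})$, observes $y_{k,t}$ and sends $B$ bits to the server. The global model $\hat f_t:\mathcal X\to[0,1]$ depends only on earlier messages and shared randomness. As in [1], all nodes use the same model. Without this requirement no communication would be needed [4].

In an *averaging protocol*, the messages are used only through their coordinatewise average, which the server broadcasts. In a *general protocol*, the server sees every message and may reply arbitrarily.

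For a time interval $I$ and a set $C$ of forecast values, define
$$\mathrm{bias}_p(I,C)=\sup_{\|f\|_p\le1}\ \sum_{t\in I}\ \sum_{k:\,\hat y_{k,t}\in C}(y_{k,t}-\hat y_{k,t})f(x_{k,t}).$$
The *multicalibration error* is
$$\mathrm{MC}_T=\max_{0\le p\le P}\ \sum_v\mathrm{bias}_p([T],\{v\}),$$
where $v$ runs over the forecasts made. For subpopulation kernels this is the usual definition.

A user with loss $\mathcal L$ turns a forecast $v$ into a decision
$$u_{\mathcal L}(v)\in\arg\min_{|u|\le1}\ v\mathcal L(u,1)+(1-v)\mathcal L(u,0).$$
The regret of these decisions is
$$\mathcal R_I(\mathcal L)=\sup_{\|f\|_*\le1}\sum_{t\in I}\sum_{k=1}^K\Big[\mathcal L\big(u_{\mathcal L}(\hat y_{k,t}),y_{k,t}\big)-\mathcal L\big(f(x_{k,t}),y_{k,t}\big)\Big].$$

## III. Methods

We first treat one averaged kernel (SK-OFC) and then the whole dictionary. By padding, let $T$ be a power of two. Forecasts lie in $V=\{(i-\frac12)/T:i\in[T]\}$, and we write $z=(x,v)\in\mathcal X\times V$.

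For $n=1,2,4,\dots,T$, divide $[0,1)$ into the bins $C_{n,i}=[\frac{i-1}n,\frac in)$. For each $p$ and $n$, form the *lifted kernel*
$$\kappa_p(x,x')\,\mathbf 1\{v,v'\text{ lie in the same one of the }n\text{ bins}\}.$$
It satisfies (2): multiply $\phi$ by an independent random sign on each bin. List the lifted kernels as $\bar\kappa_1,\dots,\bar\kappa_Q$, repeating some so that $Q=O(P\log 2T)$ is a power of two.

The residuals of round $t$ define the functional
$$\mu_t(h)=\frac1K\sum_{k=1}^K(y_{k,t}-\hat y_{k,t})\,h(x_{k,t},\hat y_{k,t}).$$
Any sum of terms $\mu_s(h)$, with commonly known functions $h$, is an average of $K$ local numbers. To *publish* it, the nodes round their numbers to multiples of $1/T$ and the server averages them. The error is at most $1/T$.

The parameters are an integer $m\ge1$, which sets the bandwidth, and
$$\Lambda=\lceil3\log_2(2KQT/\delta)\rceil,\qquad\Gamma=400\Lambda^3.$$

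### A. The Proposed SK-OFC

*(i) Global model update.* This step is defensive forecasting [15], with the two-point randomization of [16] and the interval weights of [17]. A *test* $e$ has a time interval $I_e$. For each $t\in I_e$ it has a function $h_{e,t}:\mathcal X\times V\to[-1,1]$, known before round $t$. Its weight $w_e$ starts at $1$, and its step size is $\eta_e=1/(2\sqrt{|I_e|})$. Put
$$A_t=\sum_{e:\,t\in I_e}\eta_ew_eh_{e,t}.$$
Define $\hat f_t(x)$ by three cases.

- If $A_t(x,\min V)\le0$, forecast $\min V$.
- If $A_t(x,\cdot)>0$ on all of $V$, forecast $\max V$.
- Otherwise take the first grid point where $A_t(x,\cdot)\le0$ and its predecessor. Choose between them so that $\mathbb E A_t(x,\hat f_t(x))=0$, using a fresh shared uniform variable.

After the labels arrive, publish $\mu_t(h_{e,t})$ for each active test. If $\hat r_{e,t}\in[-1,1]$ is the published value, multiply $w_e$ by $1+\eta_e\hat r_{e,t}$.

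*(ii) Local sketches.* A *dyadic interval* is a set $\{(i-1)2^l+1,\dots,i2^l\}\subseteq[T]$. Fix one, $W$, called the window. A *pool* $j$ has a capacity $Q_j$ and sets $S_{j,t}\subseteq[Q]$ that grow with $t\in W$. For $J\subseteq W$ let
$$\mu_J^{j,q}=\sum_{s\in J:\ q\in S_{j,s}}\mu_s,\qquad G_J^{j,q}(z)=\mu_J^{j,q}\big(\bar\kappa_q(\cdot,z)\big),$$
$$F_J^j=\frac1{Q_j}\sum_qG_J^{j,q},\qquad \mathcal E_J^j=\frac1{Q_j}\sum_q\|G_J^{j,q}\|^2.$$
Each norm is that of the corresponding kernel. If $\phi$ is a random feature of $\bar\kappa_q$, then
$$G_J^{j,q}(z)=\mathbb E\big[\mu_J^{j,q}(\phi)\phi(z)\big],\qquad\|G_J^{j,q}\|^2=\mathbb E\big[\mu_J^{j,q}(\phi)^2\big].\tag{3}$$

When a dyadic $J\subseteq W$ ends, set $S=S_{j,\max J}$. Draw $|J|$ independent pairs $(q_i,\phi_i)$, where $q_i$ is uniform in $S$ and $\phi_i$ is a random feature of $\bar\kappa_{q_i}$. Publish the numbers $\mu_J^{j,q_i}(\phi_i)$. With the published values, form
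$$\hat F_J^j=\frac{|S|}{Q_j|J|}\sum_i\mu_J^{j,q_i}(\phi_i)\,\phi_i .$$
If $S$ is empty, set $\hat F_J^j=0$.

All numbers concerning $J$ are sent at an even pace in rounds $\max J,\dots,\max J+|J|-1$. Accordingly, $J$ is *ready* at round $t$ if $\max J+|J|\le t$.

For dyadic $I$ and $t\in I$, let $\mathcal J(I,t)$ be the family of maximal ready dyadic subintervals of $I$. It partitions $I\cap[t-1]$, because past singletons are ready. The parent of a member $J$ is not ready, so $\max J$ is a multiple of $|J|$ in $(t-3|J|,\,t-|J|]$. There are thus at most two members of each length, and
$$|\mathcal J(I,t)|\le2\Lambda.\tag{4}$$

*(iii) Tests.* For each dyadic $I\subseteq W$, the pool supplies a test on $I$ with
$$h_t=\mathrm{clip}_{[-1,1]}\Big(\frac1{\sqrt{\Gamma|I|}}\sum_{J\in\mathcal J(I,t)}\hat F_J^j\Big).\tag{5}$$

**Remark 1.** One pool per kernel would multiply the communication by $Q$. One pool for all kernels controls only the mean squared bias, and so loses a factor $\sqrt Q$. The next construction avoids both costs.

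### B. The Proposed MK-OFC

Every dyadic window $W$ has its own pools $j=0,\dots,\log_2Q$. The capacities are $Q_j=Q/2^j$, and $S_{0,t}=[Q]$. The tests of all pools of all windows enter the same global update. Set
$$\theta^2=\Gamma\,(2\Lambda|W|+Q/m).$$

*(i) Monitoring.* This step adapts CountSketch [18] to kernels. When a dyadic $J\subseteq W$ ends, pool $j$ repeats the following $12800\Lambda$ times, independently.

1. Assign each $q\in S_{j,\max J}$ to a uniformly random bucket out of $m|J|$.
2. For each such $q$, form $\psi_q=|J|^{-1/2}\sum_{i=1}^{|J|}\sigma_{q,i}\phi_{q,i}$ from independent random signs and random features of $\bar\kappa_q$.
3. For each bucket, publish the sum of $\mu_J^{j,q}(\psi_q)$ over its members.

The pair $(j,J)$ *flags* $q$ if the published value of its bucket has magnitude at least $19\theta$ in at least a $1/80$ fraction of the repetitions.

*(ii) Promotion.* The set $S_{j+1,t}$ consists of all $q$ flagged by some $(j,J)$ with $J$ ready at $t$. Promoted kernels remain in their old pools, so $S_{j+1,t}\subseteq S_{j,t}$. We apply this definition to the last pool too, with $Q_{j+1}=1/2$, and will show that it promotes nothing.

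## IV. Calibration and Regret Analysis

**Assumption 1.** Each kernel has a random feature (2) and satisfies $\kappa_p(x,x)\le1$.

**Assumption 2.** The data are arbitrary but fixed in advance, and $y_{k,t}\in[0,1]$.

**Assumption 3.** The loss has the form $\mathcal L(u,y)=yL_1(u)+(1-y)L_0(u)+c(y)$, where $L_0$ and $L_1$ are convex and $1$-Lipschitz on $[-1,1]$.

Assumption 3 is used only for regret. It covers every convex $1$-Lipschitz loss with binary labels, and the squared loss $(u-y)^2/4$ with real labels. Other Lipschitz constants and comparator radii follow by rescaling the loss.

### A. Main results

**Theorem 1.** For all $K,P,T,B\ge1$ and $\delta\in(0,1)$, MK-OFC can be run as a $B$-bit averaging protocol with the following guarantee. With probability at least $1-\delta$, for every interval $I\subseteq[T]$, every $0\le p\le P$ and every power of two $n$,
$$\Big(\sum_{i=1}^n\mathrm{bias}_p(I,C_{n,i})^2\Big)^{1/2}\le\tilde O\Big(K\sqrt{|I|+P/B}\Big).$$

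Both corollaries hold on this event. They are proved in Appendix D.

**Corollary 1.** Rounded to a suitable fixed grid, the forecasts satisfy
$$\mathrm{MC}_T\le\tilde O\Big(K\min\{T,\ T^{2/3}+(PT/B)^{1/3}\}\Big).$$

**Corollary 2.** Simultaneously for all intervals $I$ and all losses satisfying Assumption 3, the unrounded forecasts satisfy
$$\mathcal R_I(\mathcal L)\le\tilde O\Big(K\sqrt{|I|+P/B}\Big).$$

**Theorem 2.** Let $K$ be even. Put $\beta=2\log_2(K+1)$ for averaging protocols and $\beta=K$ for general protocols. For all $P,T,B$ and each bound below, there is a dictionary of $P$ shift-invariant kernels on which every $B$-bit protocol satisfies that bound for some data sequence:
$$\mathbb E\,\mathrm{MC}_T\ge\frac{cK}{\log2T}\min\Big\{T,\ T^{2/3}+\Big(\frac{PT}{\beta B}\Big)^{1/3}\Big\},\tag{6}$$
$$\mathbb E\,\mathcal R_{[T]}(\mathcal L)\ge cK\min\Big\{T,\ \sqrt T+\sqrt{\frac P{\beta B}}\Big\}.\tag{7}$$
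Here $c>0$ is an absolute constant and $\mathcal L(u,y)=1-(2y-1)u$. Bound (7) holds even if the global model outputs decisions in $[-1,1]$ directly.

The proof is in Appendix E. Both corollaries are therefore optimal up to logarithms among averaging protocols. For bounded $K$ they are optimal among all protocols.

**Remark 2.** The lemmas of [1] assert regret $O(K\sqrt T\log P)$ for every $P$, with one model and one index per message. For messages of finite precision, (7) rules this out. Its proof applies equally to the coordinate kernels $\cos(\pi(x_p-x_p')/2)$, whose random features are exact. The gap is in the last rearrangement in the proof of [1, Lemma 2]. The term comparing the two kernel distributions is not divided by $\eta_g$ there, and restoring this factor turns its bound $\eta_gKT$ into $KT$.

### B. Proof of Theorem 1

Call a triple $(W,j,J)$ *regular* if $|S_{j,\max J}|\le Q_j$ and $\mathcal E_J^j\le\Gamma|J|$. There are at most $2T^2Q$ triples, and equally many tests. The next three lemmas are proved in Appendices A–C.

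**Lemma 1.** With probability at least $1-\delta/2$, every test $e$ and every $t$ satisfy
$$\sum_{s\in I_e\cap[t]}\mu_s(h_{e,s})\le3\Lambda\sqrt{|I_e|}.$$

**Lemma 2.** With probability at least $1-\delta/2$, every regular triple has two properties.

(a) $|\hat F_J^j-F_J^j|\le3\sqrt{\Gamma\Lambda}$ at all points $(x_{k,t},v)$ with $v\in V$.

(b) Every flagged $q$ has $\|G_J^{j,q}\|>\theta$, and every other $q$ has $\|G_J^{j,q}\|<29\theta$.

**Lemma 3.** On these two events, every triple is regular and the last pool never promotes a kernel.

We work on these events. Fix $W$ and $q$, and split $W$ into at most $\Lambda$ consecutive pieces according to the deepest pool containing $q$.

Suppose the piece of pool $j$ ends at round $t$. Its contribution to $\sum_{s\in W}\mu_s(\bar\kappa_q(\cdot,z))$ is $G^{j,q}_{W\cap[t]}(z)$. Since $q\notin S_{j+1,t}$, no pair $(j,J)$ with $J\in\mathcal J(W,t)$ has flagged $q$. By (4) and Lemma 2(b), the contribution has norm at most $58\Lambda\theta+1$. The total over $W$ therefore has norm at most $59\Lambda^2\theta$.

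Any interval $I$ is a disjoint union of at most $2\Lambda$ dyadic windows. Hence
$$\Big\|\,z\mapsto\sum_{s\in I}\mu_s\big(\bar\kappa_q(\cdot,z)\big)\Big\|=O\Big(\Lambda^5\sqrt{|I|+Q/m}\Big).\tag{8}$$
If $\bar\kappa_q$ is the lift of $\kappa_p$ with $n$ bins, then $K$ times this norm is the left side in Theorem 1. Taking $n>T$ does not refine the partition of $V$.

It remains to count bits. In each round at most $\Lambda^3$ tests are active and at most $\Lambda^3$ triples are being transmitted. Each triple uses $O(m\Lambda)$ numbers per round. Each local number has magnitude at most $2QT^{3/2}$, so it takes $O(\Lambda)$ bits. Averaging the binary digits recovers the average of the numbers. Thus $c_0m\Lambda^5$ bits per round suffice, for an absolute constant $c_0$.

If $B\ge c_0\Lambda^5$, take $m=\lfloor B/(c_0\Lambda^5)\rfloor$ in (8).

If $B<c_0\Lambda^5$, we use one bit per round. Group the rounds into batches of length $\tau=\lceil c_1\Lambda^5\rceil$. Treat a batch as a single round with $\tau K$ nodes, where each real node first averages its own $\tau$ numbers. Run two copies with $m=1$, one on the odd batches and one on the even batches, each with failure probability $\delta/2$. Each copy transmits during the other's batch, which is long enough when the constant $c_1$ is large.

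Apply (8) to both copies and add the at most $2\tau$ rounds of $I$ that lie in incomplete batches. The result is $\tilde O(K\sqrt{|I|+P})$. This proves the theorem, since $B$ is polylogarithmic in this case. ∎

## V. Conclusion

We determined, up to logarithms, the bit cost of multicalibration and of regret minimization with $P$ kernels under an averaging server. In both problems the centralized rate survives until $P$ reaches about $BT$, the total number of bits sent by one node.

The result is theoretical, and we report no experiments. Its constants and logarithmic factors are large, the nodes store their past data, and the data may not react to the protocol's randomness. For general servers and large $K$, the $P$-dependent terms of our upper and lower bounds differ by $K^{1/3}$ for calibration and $K^{1/2}$ for regret. Closing these gaps remains open.

## Appendix A. Proof of Lemma 1

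Let $\Phi_t$ be the total weight of all tests, active or not, before round $t$. Then $|A_t|\le\Phi_t/2$. For every $x$ and every $y\in[0,1]$, the forecasting rule gives
$$\mathbb E\big[(y-\hat f_t(x))A_t(x,\hat f_t(x))\big]\le\Phi_t/(2T).$$
In the first two cases of the rule, the product is positive only if $|y-\hat f_t(x)|\le1/(2T)$. In the third case, $A_t$ has mean zero and the two possible forecasts differ by $1/T$.

Publishing errors add at most $\Phi_t/(2T)$ to the weight update. So the conditional mean of $\Phi_{t+1}$ is at most $(1+1/T)\Phi_t$. By the maximal inequality for nonnegative supermartingales, with probability at least $1-\delta/2$,
$$\max_t\ln\Phi_t\le\ln(4\mathrm eT^2Q/\delta)\le\Lambda-\tfrac14.$$
Since $\ln(1+a)\ge a-a^2$ for $|a|\le\frac12$, we have $\eta_e\sum_s\hat r_{e,s}\le\ln w_e+\frac14\le\Lambda$. Replacing published values by exact ones changes $\sum_s\hat r_{e,s}$ by at most $1$. ∎

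## Appendix B. Proof of Lemma 2

Regularity is decided before the triple's randomness is drawn. Condition on the history up to that point, let $n=|J|$, and drop the indices $j,J$.

(a) Fix $z$. Before rounding, $\hat F(z)$ is the mean of $n$ independent copies of
$$Z=(|S|/Q_j)\,\mu^q(\phi)\phi(z).$$
By (3) and regularity, $\mathbb EZ=F(z)$, $|Z-\mathbb EZ|\le3n$ and $\mathbb EZ^2\le2\mathcal E\le2\Gamma n$. Bernstein's inequality bounds the error by $2\sqrt{\Gamma\Lambda}+2\Lambda$, except with probability $2\mathrm e^{-\Lambda}$. Rounding adds at most $2$, so the total is below $3\sqrt{\Gamma\Lambda}$. By Assumption 2, at most $KT^2$ fixed points $z$ are involved.

(b) If $q\notin S$, then $G^q=0$ and $q$ is not flagged. Let $q\in S$. In one repetition its exact bucket value is $X+Y$, where $X=\mu^q(\psi_q)$ and $Y$ comes from the other kernels. The variable $Y$ is symmetric and independent of $X$. With $g=\|G^q\|$,
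$$\mathbb EX^2=g^2,\qquad\mathbb EY^2\le\frac{Q_j\Gamma n}{mn}\le\theta^2.$$

If $g\le\theta$, Chebyshev's inequality gives $\Pr(|X+Y|\ge18\theta)\le1/162$.

If $g\ge29\theta$, then $g^2\ge n$. Since $|\mu^q(\phi)|\le\sqrt2n$,
$$\mathbb EX^4\le3g^4+2ng^2\le5g^4.$$
The Paley–Zygmund inequality gives $\Pr(X^2\ge g^2/2)\ge1/20$. By the symmetry of $Y$, $\Pr(|X+Y|\ge20\theta)\ge1/40$.

Rounding changes a bucket by at most $\theta$. Both $1/162$ and $1/40$ are at least $1/160$ away from $1/80$. By Hoeffding's inequality, the decision on $q$ is wrong with probability at most $\mathrm e^{-\Lambda}$.

The total failure probability is at most $2T^2Q(2KT^2+Q)\mathrm e^{-\Lambda}\le\delta/2$. ∎

## Appendix C. Proof of Lemma 3

Fix $W$. We prove by induction on $t\in W$ that
$$|S_{j,t}|\le Q_j\quad\text{and}\quad\mathcal E^j_{I\cap[t]}\le\Gamma|I|$$
for all pools $j$ and all dyadic $I\subseteq W$. By the induction hypothesis, every triple whose interval ends before $t$ is regular.

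*Pool sizes.* By Lemma 2(b), each $q\in S_{j+1,t}$ has $\|G_J^{j,q}\|>\theta$ for some ready $J$. Therefore
$$|S_{j+1,t}|\,\theta^2\le\sum_{J\text{ ready}}Q_j\mathcal E_J^j\le Q_j\Gamma\Lambda|W|\le Q_j\theta^2/2.$$
So $|S_{j+1,t}|\le Q_{j+1}$. For the last pool this says that nothing is promoted.

*Energies.* For $s\in I\cap[t]$, expanding the squared norms gives
$$\mathcal E^j_{I\cap[s]}\le\mathcal E^j_{I\cap[s-1]}+2\mu_s\big(F^j_{I\cap[s-1]}\big)+1.$$
Here we used $|S_{j,s}|\le Q_j$, and that $G^{j,q}_{I\cap[s-1]}=0$ for $q\notin S_{j,s}$.

By Cauchy–Schwarz and the induction hypothesis, $|F^j_{I\cap[s-1]}|\le\sqrt{\Gamma|I|}$ pointwise. The clipping in (5) can therefore only reduce the estimation error. By (4) and Lemma 2(a),
$$\big|\sqrt{\Gamma|I|}\,h_s-F^j_{I\cap[s-1]}\big|\le6\Lambda\sqrt{\Gamma\Lambda}$$
at all points used by $\mu_s$. Summing over $s$ and applying Lemma 1,
$$\mathcal E^j_{I\cap[t]}\le|I|\big(6\Lambda\sqrt\Gamma+12\Lambda^{3/2}\sqrt\Gamma+1\big)\le\Gamma|I|,$$
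because $\sqrt\Gamma=20\Lambda^{3/2}$. ∎

## Appendix D. Proofs of the Corollaries

Write the bound of Theorem 1 as $KR$.

*Corollary 1.* Round each forecast to the midpoint of its bin among $n$ bins. Cauchy–Schwarz gives
$$\mathrm{MC}_T\le KR\sqrt n+KT/(2n).$$
If $R\le T$, choose $n$ within a factor two of $(T/R)^{2/3}$. The bound $\mathrm{MC}_T\le KT$ always holds. ∎

*Corollary 2.* The argument combines the convexity idea of [9] with threshold tests as in [13]. Extend $L_0$ and $L_1$ outside $[-1,1]$ with slope $-1$ on the left and $1$ on the right. They remain convex. If they have a common minimizer, then $u_{\mathcal L}(v)$ minimizes both for every $v\in V$, and the regret is nonpositive.

Otherwise, after a reflection, $\alpha_0=\max\arg\min L_0$ is smaller than $\alpha_1=\min\arg\min L_1$. Then $u(v)=u_{\mathcal L}(v)$ lies in $[\alpha_0,\alpha_1]$, where $L_1-L_0$ is strictly decreasing. Comparing the optimality of $u(v)$ and $u(v')$ shows that $u$ is nondecreasing.

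By first-order optimality there is a number $\lambda$ with
$$s_0=v\lambda\in\partial L_0(u(v)),\qquad s_1=-(1-v)\lambda\in\partial L_1(u(v)).$$
Choose the least one. In terms of one-sided derivatives, it is
$$\lambda(v)=\max\Big\{\frac{L_0'(u(v)-)}v,\ \frac{-L_1'(u(v)+)}{1-v}\Big\}>0.$$

Both $s_0\in[0,1]$ and $s_1\in[-1,0]$ are nondecreasing in $v$. Where $u$ is constant this follows from the formula, and elsewhere it follows from the monotonicity of subgradients. Hence $\lambda=s_0-s_1$ is at most $2$ and has total variation at most $2$. The product $\lambda u$ has magnitude at most $2$ and total variation at most $6$.

By convexity,
$$\mathcal L(u(v),y)-\mathcal L(f(x),y)\le(y-v)\big[\lambda(v)f(x)-\lambda(v)u(v)\big].$$
Expand $\lambda$ and $\lambda u$ in the indicators $\mathbf 1\{v\ge v_0\}$. The absolute values of all the coefficients sum to at most $12$. Each indicator is a sum of $O(\log 2T)$ bin indicators. On one bin, the residuals sum to at most $KR$ in magnitude against $f$ with $\|f\|_*\le1$, and also against the constant $1\in\mathcal H_0$. Thus $\mathcal R_I(\mathcal L)=O(KR\log2T)$. ∎

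## Appendix E. Proof of Theorem 2

*Dictionary.* Let $d=P-1$ and $x=(i,\xi)\in[n]\times\{\pm1\}^d$. We call $i$ the level and give it the base rate $b_i=\frac14+\frac{2i-1}{4n}$. Write $b$ for the base rate of an example, and $i(v)$ for the level whose rate is nearest to $v$.

For $p\le d$, use the Gaussian kernel $\exp(-(\xi_p-\xi_p')^2/2)$. Its unit ball contains a function equal to $\gamma\xi_p$ on $\{\pm1\}$, where $\gamma=\sqrt{(1-\mathrm e^{-2})/2}>0.65$.

The last kernel acts on the level. The $\pm1$ square wave on $\mathbb Z_{2n}$ has Fourier coefficients of magnitude at most $1/|l|$ at odd frequencies $|l|\le n$, and zero elsewhere. Their magnitudes sum to some $\nu\le2+\ln n$. Take these magnitudes, divided by $\nu$, as the spectral measure. Every translate of the wave then has norm $\nu$. In particular each function $\mathrm{sign}(b-v)$ has norm at most $\nu$, with the convention $\mathrm{sign}(0)=1$.

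We use random data, since averaging then yields a fixed bad sequence. Let $M=\mathbb E\,\mathrm{MC}_T/(KT)$, and let $\rho$ be the expected value of $|\hat y-b|$ averaged over nodes and rounds. The expected fraction of examples with $i(\hat y)\ne i$ is at most $4n\rho$.

### 1) The terms without $P$

Give all nodes the same data. For (7), use one fixed point $x$ and fair labels. The comparators $\pm\kappa_1(x,\cdot)$ give regret $\Omega(K\sqrt T)$.

For (6) we follow the idea of [11]. Let $n=\lceil T^{1/3}\rceil$, cycle through the levels, and draw $y\sim\mathrm{Bernoulli}(b)$. Testing with $\mathrm{sign}(b-v)$ gives $\nu M\ge\rho$.

Next, group the centered labels $y-b$ by level. The absolute group sums have expected total at least $c'\sqrt{nT}$, for a constant $c'>0$. Regrouping by $i(\hat y)$ changes the $n$ sums by martingales of total variance at most $2n\rho T$. Testing with constants therefore gives
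$$TM\ge c'\sqrt{nT}-n\sqrt{2\rho T}-\rho T.$$
Either $\rho T=\Omega(T^{2/3})$ or the right side is $\Omega(T^{2/3})$. In both cases $TM=\Omega(T^{2/3}/\nu)$.

### 2) A hidden coordinate

Let $n^3\le8T$ and $n\varepsilon\le1/10$. Draw $a\in[-\frac12,\frac12]^{n\times d}$, $s\in\{\pm1\}^n$ and $p^\star\in[d]$ uniformly and independently. Put $w=se_{p^\star}^{\mathsf T}$ and $a'=a+\varepsilon w$.

Split the nodes into two halves. In each round, the nodes of a half share one fresh example.

- The first half has label $1$. Its level is $i$ with probability $2b_i/n$, and $\xi$ has independent coordinates with mean vector $a_i'$.
- The second half has label $0$. Its level is $i$ with probability $2(1-b_i)/n$, and $\xi$ has independent coordinates with mean vector $a_i$.

For $h:\mathcal X\to[-1,1]$, let $\partial_{i,p}h$ be the mean under $a_i$ of $\frac12[h(i,\xi)|_{\xi_p=1}-h(i,\xi)|_{\xi_p=-1}]$. For a fresh example at a random node,
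$$\Delta(h):=\mathbb E[(y-b)h(x)]=\frac\varepsilon n\sum_ib_i(1-b_i)\,s_i\,\partial_{i,p^\star}h.\tag{9}$$

Let the *transcript* be the list of all messages for a general protocol, and the coordinatewise sums within each half for an averaging protocol. It takes at most $2^N$ values, where $N=\beta BT$.

**Lemma 4.** If $h$ is determined by the transcript and the protocol's coins, then $\mathbb E|\Delta(h)|\le\varepsilon\zeta/4$, where
$$\zeta=\sqrt{\frac4{3d}}+n\varepsilon+\varepsilon\sqrt{\frac{8TN}{nd}}.$$

*Proof.* By (9), it suffices to bound the mean of $\frac1n\sum_i|\partial_{i,p^\star}h|\in[0,1]$ by $\zeta$. Bessel's inequality gives $\sum_p(1-a_{i,p}^2)(\partial_{i,p}h)^2\le1$. If both halves used $a$, then $p^\star$ would be independent of $(a,h)$, and this mean would be at most $\sqrt{4/(3d)}$. It remains to bound the total variation distance $\mathrm{TV}$ between the transcripts of the two experiments.

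Fix the coins and all levels. The data giving a transcript $\omega$ form a product set across the two halves. So when the halves use parameters $\alpha$ and $\alpha'$, the transcript law factors as $\Pi_{\alpha,\alpha'}(\omega)=g_\omega(\alpha)g'_\omega(\alpha')$.

Let $\mathrm{Aff}(\Pi,\Pi')=\sum_\omega\sqrt{\Pi(\omega)\Pi'(\omega)}$. The AM–GM inequality yields the Z-lemma of [19]:
$$\mathrm{Aff}(\Pi_{a,a},\Pi_{a',a})+\mathrm{Aff}(\Pi_{a,a'},\Pi_{a',a'})\ge2\,\mathrm{Aff}(\Pi_{a,a},\Pi_{a',a'}).$$
Let $\mathcal I(\alpha)$ be the Fisher information matrix of the family $\alpha\mapsto\Pi_{\alpha,\alpha}$. Using $\mathrm{TV}^2\le2(1-\mathrm{Aff})$ and then Cauchy–Schwarz along the segment from $a$ to $a'$,
$$\mathrm{TV}^2\le2\big\|\sqrt{\Pi_{a,a}}-\sqrt{\Pi_{a',a'}}\big\|_2^2\le\frac\varepsilon2\int_0^\varepsilon\langle w,\mathcal I(a+rw)w\rangle\,dr.\tag{10}$$

We bound the trace of $\mathcal I$ as in [20]. Let $T_{\max}$ be the largest number of the $2T$ examples that share a level. For $\alpha$ in the cube, Hoeffding's lemma shows that the score vector $Z$ of the data is sub-Gaussian with variance proxy $\sigma^2=\frac{16}9T_{\max}$. Jensen's inequality then gives $\|\mathbb E[Z\mid\omega]\|^2\le2\sigma^2\ln(1/\Pi_{\alpha,\alpha}(\omega))$. Averaging over $\omega$,
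$$\mathrm{tr}\,\mathcal I(\alpha)\le2\sigma^2N\ln2\le2.5\,T_{\max}N.$$
An exponential moment bound gives $\mathbb ET_{\max}\le\ln n+2(\mathrm e-1)T/n\le6T/n$.

The point $a'$ leaves the cube with probability at most $n\varepsilon$. Otherwise the whole segment lies in the cube. On that event, substitute $\alpha=a+rw$ in (10) and enlarge the range of $\alpha$ to the whole cube. The covariance matrix of $w$ is $1/d$ times the identity. Hence this event contributes at most $8\varepsilon^2TN/(nd)$ to $\mathbb E\,\mathrm{TV}^2$, and the lemma follows. ∎

We may assume $d\ge134$, since otherwise part 1 suffices. The first term of $\zeta$ is then at most $0.1$.

### 3) Regret

Take $n=1$ and $\varepsilon=\min\{0.1,\sqrt{d/(800TN)}\}$, so that $\zeta\le0.3$. A decision rule $h$ has expected loss $1-2\Delta(h)$. The comparator $\gamma s_1\xi_{p^\star}$ has $\Delta=\gamma\varepsilon/4$. By Lemma 4, the expected regret is at least $KT\varepsilon(\gamma-\zeta)/2\ge KT\varepsilon/6$. Together with part 1, this proves (7).

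### 4) Multicalibration

We may assume $d\ge8N$, since otherwise part 1 again suffices. Take $n=\lceil(8TN/d)^{1/3}\rceil$ and $\varepsilon=1/(10n)$. Then $n^3\le8T$ and $\zeta\le0.3$. Testing with $\mathrm{sign}(b-v)$ and applying Lemma 4 gives
$$\nu M\ge\rho-0.075\,\varepsilon.\tag{11}$$

Now test each forecast value $v$ with $\gamma s_{i(v)}\xi_{p^\star}$, and put $h_t(x)=s_{i(\hat f_t(x))}\xi_{p^\star}$. We have $s_i\partial_{i,p^\star}h_t\ge1-2r_i$, where $r_i$ is the probability that $i(\hat f_t(x))\neq i$ at level $i$ when $\xi_{p^\star}$ is a fair sign.

Under the true law, each value of $\xi_{p^\star}$ has probability at least $1/5$, and the level at a random node is uniform. So the expected average of $r_i$ over levels and rounds is at most $10n\rho$. By (9) and $\frac3{16}\le b_i(1-b_i)\le\frac14$,
$$\frac M\gamma\ge\frac1T\sum_t\mathbb E\Delta(h_t)-\rho\ge\frac{3\varepsilon}{16}-5n\varepsilon\rho-\rho=\frac{3\varepsilon}{16}-\frac{3\rho}2.$$
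With (11), this gives $(1/\gamma+1.5\nu)M\ge0.075\,\varepsilon$. Hence $M=\Omega(1/(n\log2T))$. Substituting $n$ and $N=\beta BT$, and combining with part 1, proves (6). ∎

## References

[1] J. Chae and S. Hong, "Multiple kernel-based online federated learning," arXiv:2102.10861, 2021.

[2] S. Hong and J. Chae, "Communication-efficient randomized algorithm for multi-kernel online federated learning," *IEEE TPAMI*, 2022.

[3] P. M. Ghari and Y. Shen, "Personalized online federated learning with multiple kernels," *NeurIPS*, 2022.

[4] J. Li, Z. Wu, Z. Xu and I. King, "On the necessity of collaboration for online model selection with decentralized data," arXiv:2404.09494, 2024.

[5] Z. Jia, Q. Pang, T. Tran, D. Woodruff, Z. Zhang and W. Zheng, "Communication bounds for the distributed experts problem," *NeurIPS*, 2024.

[6] D. Woodruff and S. Zhou, "Better bounds for the distributed experts problem," arXiv:2603.09168, 2026.

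[7] J. Acharya, C. De Sa, D. Foster and K. Sridharan, "Distributed learning with sublinear communication," *ICML*, 2019.

[8] Ú. Hébert-Johnson, M. Kim, O. Reingold and G. Rothblum, "Multicalibration: Calibration for the (computationally-identifiable) masses," *ICML*, 2018.

[9] P. Gopalan, A. Kalai, O. Reingold, V. Sharan and U. Wieder, "Omnipredictors," *ITCS*, 2022.

[10] G. Noarov, R. Ramalingam, A. Roth and S. Xie, "High-dimensional prediction for sequential decision making," arXiv preprint, 2023.

[11] N. Collina, J. Lu, G. Noarov and A. Roth, "Optimal lower bounds for online multicalibration," arXiv preprint, 2026.

[12] C. Dwork, C. Hays, N. Immorlica, J. Perdomo and P. Tankala, "From fairness to infinity: Outcome-indistinguishable (omni)prediction in evolving graphs," arXiv:2411.17582, 2024.

[13] P. Okoroafor, R. Kleinberg and M. Kim, "Near-optimal algorithms for omniprediction," arXiv preprint, 2025.

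[14] A. Rahimi and B. Recht, "Random features for large-scale kernel machines," *NeurIPS*, 2007.

[15] V. Vovk, A. Takemura and G. Shafer, "Defensive forecasting," *AISTATS*, 2005.

[16] V. Gupta, C. Jung, G. Noarov, M. Pai and A. Roth, "Online multivalid learning: Means, moments, and prediction intervals," *ITCS*, 2022.

[17] A. Daniely, A. Gonen and S. Shalev-Shwartz, "Strongly adaptive online learning," *ICML*, 2015.

[18] M. Charikar, K. Chen and M. Farach-Colton, "Finding frequent items in data streams," *ICALP*, 2002.

[19] Z. Bar-Yossef, T. S. Jayram, R. Kumar and D. Sivakumar, "An information statistics approach to data stream and communication complexity," *JCSS*, 2004.

[20] L. Barnes, Y. Han and A. Özgür, "Lower bounds for learning distributions under communication constraints via Fisher information," *JMLR*, 2020.
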